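# Near-optimal active evaluation of ranking functions from individual relevance judgments

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of evaluating a ranking function is dominated by manual relevance judgments. Cost-optimal sampling distributions are known when result lists are labeled in full, and when the performance measure is a sum over items. We study the unrestricted problem, in which each judgment may be chosen in the light of all earlier ones. We derive polynomial-time procedures whose error is within a polylogarithmic factor of the minimax error over all adaptive protocols, up to a small additive term. The guarantee holds for every query pool, pointwise relevance model, assignment of labeling costs, and budget. It covers evaluation and comparison under Discounted Cumulative Gain, its normalized version, Expected Reciprocal Rank, and average precision. On lists of $n$ items, the procedures can be cheaper by a factor of order $n/\log^3 n$ than every method that labels full lists, prefixes, or preselected subsets.

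**Keywords** Information retrieval · Active evaluation · Adaptive sampling · Minimax estimation

## 1 Introduction

This paper asks how much labeling effort is needed to estimate the performance of a ranking function, or the performance difference of two ranking functions, and how that effort should be spent. The evaluator has a pool of queries and an approximate model of item relevance, and pays for each judgment.

Sawade et al. (2013) solve this problem asymptotically for importance sampling of queries, with all items of a selected query labeled. They point out that sampling individual items is difficult for Expected Reciprocal Rank (ERR), because each label changes the discount of all later positions. They suggest labeling prefixes and leave the resulting bias-variance trade-off open. Schnabel et al. (2016) derive optimal item-level sampling distributions for measures that decompose linearly, such as Discounted Cumulative Gain (DCG). In ERR, normalized DCG (nDCG), and average precision (AP), labels interact, and the value of a judgment depends on the outcomes of earlier ones. To our knowledge, no procedure for these measures has a guarantee relative to the best adaptive protocol.

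We give two such procedures. Both select an item with probability proportional to its remaining influence per unit cost, and abandon the query at a random time. The first is unbiased for every label distribution. For a precision parameter $N$ between the list length and the budget, its error is within a factor $O(\log^{3/2}N)$ of the minimax error near the model, plus a term that decreases with $N$. The second trades bias for variance. It achieves a factor $O(\log^{5/2}N)$ at every budget, with additive error $O(\log N/N)$ for arbitrarily large $N$. The competing protocols may be biased, may interleave queries, and may use unlimited computation.

The main step is the lower bound. We construct a hard alternative to the relevance model from the sampling procedure's own trajectories. Because the procedure judges each item at most once, no protocol can learn much about this alternative per unit cost.

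Section 2 defines the setting. Section 3 presents the procedures and their guarantees, and Sect. 4 shows that they apply efficiently to the standard measures. Section 5 works out special cases, including the separation from earlier schemes. Section 6 reviews related work, and Sect. 7 concludes.

## 2 Problem setting

Let $D$ be a finite pool of queries with known probabilities $p(x)$. Query $x$ has at most $n$ candidate items $z$ with labels $y_z$ in a finite set $\mathcal Y$. The label vector $\mathbf y$ follows an unknown distribution $P(\mathbf y|x)$. Judging $z$ costs $\lambda_z$, which may depend on $x$. We choose the cost unit so that all $\lambda_z\ge1$, and set $\bar\lambda=\max_x\sum_z\lambda_z$. The target is

$$R(P)=\sum_{x\in D}p(x)\,\mathbb E_P[f_x(\mathbf y)\,|\,x],$$

where $f_x$ is the performance of one ranking or the difference of two. We rescale so that each $f_x$ ranges over an interval of length at most one, and exclude the trivial case in which $R$ is constant. For $\mathcal Y=\{0,\dots,y_{\max}\}$ and items indexed by rank, DCG (Järvelin and Kekäläinen 2002) and ERR (Chapelle et al. 2009) are

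$$L_{dcg}=\sum_i\frac{2^{y_i}-1}{\log_2(i+1)},\qquad L_{err}=\sum_i\frac{v_i}{i}\prod_{j<i}(1-v_j),\quad v_i=\frac{2^{y_i}-1}{2^{y_{\max}}}.$$

A *protocol* can open any number of instances of each query, each with an independent label vector drawn from $P(\cdot|x)$. In each step it selects an instance and an item, using its past observations and its own randomness, and pays to see the label. It eventually returns an estimate $\hat R$.

As in Sawade et al. (2013), a model $\theta(\mathbf y|x)=\prod_z\theta(y_z|x,z)$ is given. We assume that all its probabilities are positive, and write $R_\theta=R(\theta)$. Protocols are assessed on the neighborhood

$$\mathcal P=\{P:\ \tfrac12\,\theta(\mathbf y|x)\le P(\mathbf y|x)\le\tfrac32\,\theta(\mathbf y|x)\text{ for all }x,\mathbf y\}.$$

Labels may be dependent under $P$. This is unavoidable when $x$ describes many actual queries, because a mixture of product distributions need not be a product. A protocol *respects the budget* $\Lambda$ if its expected cost is at most $\Lambda$ for all $P\in\mathcal P$. Its *error* is

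$$\varepsilon=\sup_{P\in\mathcal P}\sqrt{\mathbb E_P[(\hat R-R(P))^2]}.$$

The minimax error $\varepsilon^*(\Lambda)$ is the infimum of $\varepsilon$ over all protocols that respect the budget. It is specific to the pool, rankings, model, and costs.

Expectations without a subscript, and the $L^2$ norm $\|\cdot\|$, refer to the model. We use the Hoeffding decomposition $g=\sum_Ag_A$ of a function of the labels (O'Donnell 2014, Chap. 8). The component $g_A$ depends only on the items in $A$ and has mean zero in each of them. Let $g^{(k)}=\sum_{|A|=k}g_A$. The *influence* of $z$ and the total influence are

$$I_z(g)=\mathbb E[\mathrm{Var}_{y_z}g]=\sum_{A\ni z}\|g_A\|^2,\qquad I(g)=\sum_zI_z(g)=\sum_kk\|g^{(k)}\|^2\ge\mathrm{Var}\,g.$$

The noise operator $T_\alpha g=\sum_k\alpha^kg^{(k)}$ gives the expectation of $g$ after each label is independently redrawn from the model with probability $1-\alpha$.

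A *state* $s$ records the judged items of an instance and their labels. We write $f_s$ for $f_x$ as a function of the remaining labels, and $m(s)$ for its mean. A *labeling tree* $\mathcal T$ is a deterministic adaptive rule for judging items of one instance. It judges a set $Q$ at cost $\lambda(\mathcal T)=\sum_{z\in Q}\lambda_z$. Conditioning on $\mathcal T$ means conditioning on its final state. Under the model, the unjudged labels then keep their product distribution.

Finally, $f$ has *weight* at most $W$, where $W\ge1$, if every $f_x$ can be written as

$$f_x(\mathbf y)=\int\prod_z\varphi_{t,z}(y_z)\,d\nu(t)\tag{1}$$

with $0\le\varphi_{t,z}\le1$ and a signed measure $\nu$ of total variation at most $W$. Section 4 shows that the standard measures have weight $O(n)$.

## 3 Near-optimal sampling

### 3.1 Unbiased estimation

Let $\rho_x(s)=\sum_zI_z(f_s)/\lambda_z$. Algorithm 1 draws items in proportion to the terms of this sum. Each judgment advances a clock $\tau$ by $1/\rho_x(s)$, and the probability of reaching clock time $\tau$ decays as $\tau^{-1/2}$. Let $c\in[1,\bar\lambda]$ be the expected cost of one round under the model.

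---

**Algorithm 1** Unbiased estimation from individual judgments

**input** Pool $D$, functions $f_x$, costs $\lambda_z$, model $\theta$, budget $\Lambda$.

1. Set $q(x)=p(x)\sqrt{\rho_x(\emptyset)}/\gamma$, where $\gamma$ is the normalizer, and $M=\lfloor2\Lambda/(3c)\rfloor$.
2. **for** rounds $i=1,\dots,M$ **do**
3. &emsp;Open an instance of $x\sim q$. Draw $U$ uniformly from $(0,1)$. Set $s\leftarrow\emptyset$, $\tau\leftarrow0$, $G_i\leftarrow R_\theta$.
4. &emsp;**while** $\rho_x(s)>0$ and $\tau+1/\rho_x(s)\le1/(U^2\rho_x(\emptyset))$ **do**
5. &emsp;&emsp;Set $\tau\leftarrow\tau+1/\rho_x(s)$.
6. &emsp;&emsp;Draw $z$ with probability $I_z(f_s)/(\lambda_z\rho_x(s))$ and judge it, obtaining state $s'$.
7. &emsp;&emsp;Set $G_i\leftarrow G_i+\gamma\sqrt\tau\,(m(s')-m(s))$ and $s\leftarrow s'$.
8. &emsp;**end while**
9. **end for**

**output** $\hat R=\frac1M\sum_iG_i$.

---

The *full run* on a query continues the inner loop until $\rho_x(s)=0$. Denote its states by $s^0=\emptyset,s^1,\dots$ and its clock times by $\tau_0=0,\tau_1,\dots$. Let $s_u=s^{j-1}$ for $\tau_{j-1}\le u<\tau_j$, and let $s_u$ be the final state for all later $u$. Since $\tau_j$ is known before step $j$, the state $s_u$ is produced by a labeling tree once the random seed $\omega$ of the run is fixed. Averaging over $x\sim p$, $\mathbf y$, and $\omega$, define

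$$V=\int_0^\infty\frac{\mathbb E[\mathrm{Var}\,f_{s_u}]}{\sqrt u}\,du,\qquad C=\int_0^\infty\frac{\mathbb E[I(f_{s_u})]}{\sqrt u}\,du.\tag{2}$$

The ratio $C/V\ge1$ is the average order of the interactions that remain during a run. It is a version of the mean dimension (Liu and Owen 2006).

**Theorem 1** (Near-optimal unbiased estimation) *Let $\Lambda\ge2c$ and $2\le N\le\Lambda$. Algorithm 1 is unbiased for every label distribution, whether or not it lies in $\mathcal P$, and respects the budget. For every $f$, with $d=C/V$, its error satisfies*

$$\varepsilon\le\frac32\sqrt{\frac{CV}\Lambda}\le68\,d\sqrt{\ln N}\;\varepsilon^*(\Lambda)+5\bar\lambda\sqrt{\frac d{N\Lambda}}.\tag{3}$$

*If $f$ has weight at most $W$ and $K=\lceil\log_2(NW^2)\rceil$, then*

$$\varepsilon\le136\,K\sqrt{\ln N}\;\varepsilon^*(\Lambda)+8\bar\lambda\sqrt{\frac K{N\Lambda}}.\tag{4}$$

The algorithm depends on neither $N$ nor $W$. For $N=\Lambda$, the additive term is of order $\bar\lambda/\Lambda$ up to logarithms. If $N$ is a large fixed power of $\bar\lambda$, the factor in Eq. (4) does not grow with the budget.

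The proof rests on four lemmata, which are proved in the Appendix.

**Lemma 1** (Information per unit cost) *Let $\kappa>0$, and let each $h_x$ be a function of the labels with mean zero and $|h_x|\le2\sqrt{\kappa\Lambda}$. Suppose that for every $x$ and every labeling tree $\mathcal T$,*

$$\|\mathbb E[h_x|\mathcal T]\|^2\le\kappa\,\mathbb E[\lambda(\mathcal T)].\tag{5}$$

*Then, with $x\sim p$,*

$$\varepsilon^*(\Lambda)\ge\frac{|\mathbb E[f_xh_x]|}{16\sqrt{\kappa\Lambda}}.$$

*If Eq. (5) holds only for trees that judge items in rank order, the bound holds for protocols that judge each instance in rank order.*

**Lemma 2** (Revealment bound) *Let $d\ge1$ and $\alpha=1-1/(2d)$. For every function $g$ and labeling tree $\mathcal T$,*

$$\|\mathbb E[T_\alpha g\,|\,\mathcal T]-\mathbb Eg\|^2\le d\sum_z\Pr[z\in Q]\,I_z(g),\qquad I(T_\alpha g)\le d\|g\|^2.$$

The first inequality is a weighted form of the argument of Schramm and Steif (2010). The next lemma uses it to turn a sampling process into a lower bound.

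**Lemma 3** (Alternative generated by a sampling process) *Fix $x$, and let $d,\alpha$ be as in Lemma 2. Let $\mu$ be a measure on a set of indices $u$. Let $s_u$ be the final state of a labeling tree determined by $u$ and by a seed $\omega$ independent of $\mathbf y$. Let $g_u$ be a function of the labels unjudged in $s_u$, determined by $(u,s_u)$ and uniformly bounded, with mean $\bar g_u$ over these labels. Suppose that for every $\mathbf y$ and $z$,*

$$\mathbb E_\omega\int I_z(g_u)\,d\mu(u)\le\lambda_z.\tag{6}$$

*Then, for nonnegative $w\in L^1(\mu)\cap L^2(\mu)$, the function*

$$h_x(\mathbf y)=\mathbb E_\omega\int w(u)\,\big(T_\alpha g_u(\mathbf y)-\bar g_u\big)\,d\mu(u)$$

*has mean zero and satisfies Eq. (5) with $\kappa=d\int w^2\,d\mu$. Moreover,*

$$\mathbb E[f_xh_x]=\int w(u)\,\mathbb E[\mathrm{Cov}(f_{s_u},T_\alpha g_u)]\,d\mu(u).$$

**Lemma 4** (Decay of interactions) *If $f$ has weight at most $W$, then for every state $s$ and integer $K\ge1$,*

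$$\sum_k2^k\|f_s^{(k)}\|^2\le W^2,\qquad I(f_s)\le K\,\mathrm{Var}\,f_s+K2^{-K}W^2.$$

*Proof of Theorem 1* We couple a round with its full run, and write $\Delta_j=m(s^j)-m(s^{j-1})$. Given the full run, step $j$ is executed with probability $\sqrt{\tau_1/\tau_j}$, and

$$q(x)\sqrt{\tau_1/\tau_j}=\frac{p(x)}{\gamma\sqrt{\tau_j}}.\tag{7}$$

The model has full support, so $\rho_x(s)=0$ implies that $f_s$ is constant. Hence $\sum_j\Delta_j=f_x(\mathbf y)-m(\emptyset)$ for every $\mathbf y$, and Eq. (7) gives $\mathbb E_P[G_i]=R(P)$ for every $P$.

Under the model, the $\Delta_j$ are martingale differences and the $\tau_j$ are predictable. Also, $f_x-m(s_u)=\sum_{j:\tau_j>u}\Delta_j$. With $x\sim p$ on the right-hand sides, we obtain

$$\mathbb E[(G_i-R_\theta)^2]=\gamma\,\mathbb E\sum_j\sqrt{\tau_j}\,\Delta_j^2=\frac\gamma2\int_0^\infty u^{-1/2}\,\mathbb E\sum_{j:\tau_j>u}\Delta_j^2\,du=\frac{\gamma V}2.$$

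Step $j$ of the full run selects $z$ with conditional probability

$$(\tau_j-\tau_{j-1})\,I_z(f_{s^{j-1}})/\lambda_z.\tag{8}$$

Its expected cost is therefore $(\tau_j-\tau_{j-1})I(f_{s^{j-1}})$. Since $\tau_j^{-1/2}\le u^{-1/2}$ for $u\le\tau_j$, Eq. (7) yields $c\le C/\gamma$.

Passing from $\theta$ to $P\in\mathcal P$ increases the expectation of any nonnegative function of a round by a factor of at most $3/2$. The budget is thus respected. Using $M\ge\Lambda/(3c)$, we find $\varepsilon^2\le3\gamma V/(4M)\le9CV/(4\Lambda)$, which is the first inequality in Eq. (3).

We turn to the lower bound. Each item is selected at most once. Summing Eq. (8) over $j$ for fixed $\mathbf y$ therefore proves Eq. (6) for $g_u=f_{s_u}$ and Lebesgue measure $\mu$. In particular, $\int\mathbb E[I(f_{s_u})]\,du\le\bar\lambda$. We also have $I(f_s)\le\bar\lambda/4$, since each influence is at most $1/4$. Hence the part of either integral in Eq. (2) outside $[1/N,N]$ is at most

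$$\eta=\frac{3\bar\lambda}{2\sqrt N}.$$

Apply Lemma 3 with $d=C/V$, and with $w(u)=u^{-1/2}$ on $[1/N,N]$ and zero elsewhere. Then $\kappa=2d\ln N\ge1$ and $|h_x|\le2\sqrt N\le2\sqrt{\kappa\Lambda}$. From $\alpha^k\ge1-k/(2d)$ we get $\mathrm{Cov}(g,T_\alpha g)\ge\mathrm{Var}\,g-I(g)/(2d)$, and so

$$\mathbb E[f_xh_x]\ge V-\eta-\frac C{2d}=\frac V2-\eta.$$

Lemma 1 gives $V\le32\sqrt{2d\Lambda\ln N}\,\varepsilon^*(\Lambda)+2\eta$. Substituting this into $\sqrt{CV}=\sqrt d\,V$ completes Eq. (3).

If $f$ has weight at most $W$, Lemma 4 gives $I(f_s)\le K\,\mathrm{Var}\,f_s+K/N$. Thus

$$C\le KV+\frac{2K}{\sqrt N}+\eta\le K(V+V_0),\qquad V_0=\frac{7\bar\lambda}{2\sqrt N}.$$

If $V\ge V_0$, then $d\le2K$, and Eq. (4) follows from Eq. (3). Otherwise $CV\le2KV_0^2$, and $\frac32\sqrt{CV/\Lambda}$ is at most the additive term of Eq. (4). $\square$

### 3.2 Estimation on arbitrary budgets

On a small budget, an unbiased estimator can suffer from rare updates with large importance weights. We therefore clip the updates, and select items by their influence on a clipped residual.

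Let $N\ge\max(W,2)$ be a power of two, and set

$$K=6\log_2N,\quad d=4K^2,\quad\alpha=1-\tfrac1{2d},\quad\ell=2\log_2N+1,\quad J=\lceil\Lambda\rceil,\quad b_l=N2^{-l}.$$

Let $\psi$ be the projection onto $[-1,1]$, and define

$$H_b(v)=v\,\psi(v/b)=\min(v^2/b,|v|),\qquad g_{s,l}=\psi\big((f_s-m(s))/b_l\big).$$

A full run now has phases $l=0,\dots,\ell-1$ of $J$ steps each. In a step of phase $l$ at state $s$, each unjudged item $z$ is judged independently with probability $\iota_z/\lambda_z$, where

$$\tfrac12I_z(T_\alpha g_{s,l})\le\iota_z\le\tfrac12I_z(T_\alpha g_{s,l})+\frac1{nN^2}.\tag{9}$$

Such a coin can be simulated. Draw the unjudged labels $\mathbf y'$ from the model, and redraw $y_z'$ to obtain $\mathbf y''$. Estimate $T_\alpha g_{s,l}$ at these two points by independent averages of $nN^2$ samples. Judge $z$ with probability equal to the squared difference of the averages divided by $4\lambda_z$. The squared difference is at most $4$, and its mean exceeds $2I_z(T_\alpha g_{s,l})$ by an amount in $[0,2/(nN^2)]$. This proves Eq. (9).

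Draw $t$ uniformly from $\{0,\dots,J-1\}$. Let $\sigma_l$ be the state after $t$ steps of phase $l$, and let $\sigma_{-1}=\emptyset$. With $x\sim p$, define

$$\Delta_l=m(\sigma_l)-m(\sigma_{l-1}),\qquad A_l=\mathbb E[H_{b_l}(f_x-m(\sigma_l))],\qquad A=\frac1N+\sum_{l=0}^{\ell-1}A_l.$$

The last sum is the mean of a variable in $[0,\ell]$ that can be simulated without judgments. By Hoeffding's inequality, polynomially many simulations give an estimate $\hat A\ge1/N$ that lies in $[A/2,2A]$ with probability at least $1-N^{-4}$.

---

**Algorithm 2** Clipped estimation from individual judgments

**input** As for Algorithm 1, and a precision parameter $N$.

1. Compute $\hat A$ by simulation, and set $M=\lfloor N/(12d\hat A)\rfloor$.
2. **for** rounds $i=1,\dots,M$ **do**
3. &emsp;Open an instance of $x\sim p$. Draw $t$, and draw $U$ uniformly from $(0,1)$.
4. &emsp;Execute the phases with $2^{-l}\ge U$. Set $G_i=R_\theta+2N\sum_{l:\,2^{-l}\ge U}\psi(\Delta_l/b_{l-1})$.
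5. **end for**

**output** The mean of the $G_i$ projected onto $[R_\theta-1,R_\theta+1]$, or $R_\theta$ if $M=0$.

---

**Theorem 2** (Near-optimal estimation on every budget) *Let $f$ have weight at most $W$, and let $N\ge\max(W,2)$ be a power of two. For every $\Lambda\ge1$, Algorithm 2 respects the budget and has error*

$$\varepsilon\le O(\log^{5/2}N)\,\varepsilon^*(\Lambda)+O\Big(\frac{\log N}N\Big),$$

*with absolute constants. The number of model samples and evaluations of $f$ and $m$ that it uses is polynomial in $|D|$, $n$, $N$, and $\Lambda$.*

One further lemma is needed, and is also proved in the Appendix.

**Lemma 5** (Stability of clipped residuals) *Let $f$ have weight at most $W$, let $F=f_s-m(s)$, and let $b>0$. For an integer $K\ge1$ and $1-1/(4K^2)\le\beta\le1$,*

$$\mathbb E[F\cdot T_\beta\psi(F/b)]\ge\tfrac12\mathbb E[H_b(F)]-3\cdot2^{-K/2}W.$$

*Proof of Theorem 2* The bound on the computation follows from the construction and $M\le N^2$.

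We first bound the bias. The function $H_b$ is nonincreasing in $b$ and satisfies $H_b(v+v')\le4H_b(v)+4H_b(v')$. Since $\Delta_l$ is the difference of two consecutive residuals and $A_{-1}\le1/N$,

$$\sum_{l=0}^{\ell-1}\mathbb E[H_{b_{l-1}}(\Delta_l)]\le4\sum_{l=0}^{\ell-1}(A_{l-1}+A_l)\le8A.\tag{10}$$

Averaging $G_i-R_\theta$ over $U$ gives $\sum_lb_{l-1}\psi(\Delta_l/b_{l-1})$. On the other hand,

$$f_x-m(\emptyset)=\sum_l\Delta_l+\big(f_x-m(\sigma_{\ell-1})\big).$$

We have $|v-b\psi(v/b)|\le H_b(v)$ and $|v|\le H_b(v)+b$. As $b_{\ell-1}=1/N$, the bias of $G_i$ under any $P\in\mathcal P$ is at most $\frac32(8A+A)$ in absolute value.

For the second moment, let $e_l=2^{-l}\,\mathbb E[\psi(\Delta_l/b_{l-1})^2]$. Equation (10) and $\psi(v/b)^2\le H_b(v)/b$ give $\sum_le_l\le4A/N$. Phases $l$ and $l'$ are both executed with probability $2^{-\max(l,l')}$. By the Cauchy-Schwarz inequality,

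$$\mathbb E[(G_i-R_\theta)^2]\le4N^2\sum_{l,l'}2^{-|l-l'|/2}\sqrt{e_le_{l'}}\le24N^2\sum_le_l\le96NA.$$

By Eq. (9) and Lemma 2, a step at state $s$ in phase $l$ has expected cost at most

$$d\,\|g_{s,l}\|^2+N^{-2}\le d\,\mathbb E[H_{b_l}(f_s-m(s))]/b_l+N^{-2}.$$

Under the model, a round thus has expected cost at most $\sum_l2^{-l}J(dA_l/b_l+N^{-2})\le JdA/N$. Since $A\le\ell+1\le2N^3$,

$$\mathbb E[M]\le\frac N{6dA}+\frac{N^{-2}}{12d}\le\frac N{3dA}.$$

The rounds are independent of $M$, so the expected total cost under $P\in\mathcal P$ is at most $J/2\le\Lambda$.

Suppose that $\hat A\in[A/2,2A]$. If $M\ge1$, then $M\ge N/(48dA)$, and the mean squared error is $O(A^2+NA/M)=O(dA^2)$. The final projection cannot increase it. If $M=0$, then $A>N/(24d)$, so $dA^2$ is bounded below by a positive constant, while the error is at most one. The other values of $\hat A$ contribute at most $4N^{-4}$ to the mean squared error. Altogether,

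$$\varepsilon=O(\sqrt d\,A).\tag{11}$$

For the lower bound, apply Lemma 3 to the full run. The index $u$ ranges over the $\ell J$ steps, and $s_u$ is the state before step $u$. Take $g_u=T_\alpha g_{s_u,l}$ in phase $l$, let $\mu$ be half the counting measure, and set $w=2/J$. Equation (6) follows from Eq. (9), because each item is judged at most once. We obtain Eq. (5) with $\kappa=2d\ell/\Lambda$, and $|h_x|\le2\ell\le2\sqrt{\kappa\Lambda}$.

Lemma 5 applies with $\beta=\alpha^2\ge1-1/d$, and $2^{-K/2}W\le N^{-2}$. Therefore

$$\mathbb E[f_xh_x]\ge\sum_{l=0}^{\ell-1}\Big(\frac{A_l}2-\frac3{N^2}\Big)=\frac A2-O(1/N).$$

Lemma 1 gives $A=O(\sqrt{d\ell}\,\varepsilon^*(\Lambda)+1/N)$. Inserting this into Eq. (11) proves the claim. $\square$

## 4 Computing the sampling distributions

To apply Theorems 1 and 2, we need a bound on the weight and an efficient way to compute conditional means and influences. Besides DCG and ERR, we consider nDCG, which divides DCG by its value for the ideal ordering of the candidate items. For binary labels indexed by rank, we also consider

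$$L_{ap}=\frac1{n_1}\sum_{j\le i}\frac{y_iy_j}i,$$

where $n_1$ is the number of relevant candidates. Both measures are zero if no candidate is relevant.

**Theorem 3** (Weight and polynomial-time computation) *Fix $\mathcal Y$. For DCG, ERR, AP, and nDCG, the performance of one ranking and the difference of two rankings have weight $O(n)$. For nDCG with a fixed cutoff $k$, the weight is $O(n^{k+1})$. In all these cases, $m(s)$ and $I_z(f_s)$ can be computed with a number of arithmetic operations polynomial in $n$.*

The proof is in the Appendix. The cost $c$ in Algorithm 1 only determines the number of rounds. It can be estimated by simulation, and overestimating it by a constant factor changes only the constants in Theorem 1. Theorems 2 and 3 together give our main conclusion.

**Corollary 1** *Fix $\mathcal Y$, a measure from Theorem 3, and $a>0$. For every pool, model, cost assignment, and budget $\Lambda\ge2$, ranking functions can be evaluated or compared in time polynomial in $|D|$, $n$, and $\Lambda$, with error at most*

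$$O\big(\log^{5/2}(n\Lambda)\big)\,\varepsilon^*(\Lambda)+(n\Lambda)^{-a}.$$

## 5 Labeling costs in special cases

### 5.1 Evaluating one ranking function

The error of Algorithm 1 also has a closed-form bound in terms of

$$S=\sum_xp(x)\sum_z\sqrt{\lambda_zI_z(f_x)}.$$

**Corollary 2** *For $\Lambda\ge2c$, Algorithm 1 has error at most $3S/\sqrt\Lambda$. For additive measures such as DCG, this is at most $48\,\varepsilon^*(\Lambda)$ for all large $\Lambda$. For the ERR of one ranking function with unit costs, it is at most $4/\sqrt\Lambda$, whatever the list length.*

*Proof* Fix $x$ and $z$. The quantity $\mathbb E[I_z(f_{s_u})]$ is the expectation of $\mathrm{Var}_{y_z}f_x$ on the event that $z$ is unjudged in $s_u$, so it is at most $I_z(f_x)$. By Eq. (6), its integral over $u$ is at most $\lambda_z$. Since $u^{-1/2}$ is decreasing, its integral against $u^{-1/2}$ is at most $2\sqrt{\lambda_zI_z(f_x)}$. Hence $V\le C\le2S$, and Eq. (3) gives the first claim.

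For additive $f_x$ with nonzero components $f_{\{z\}}$, let $h_x=\sum_z\sqrt{\lambda_z}\,f_{\{z\}}/\|f_{\{z\}}\|$. Orthogonality of martingale differences gives Eq. (5) with $\kappa=1$, and $\mathbb E[f_xh_x]=S$. Lemma 1 gives the second claim.

ERR is affine in $v_i$, with slope between zero and $\frac1i\prod_{j<i}(1-v_j)$. Thus $I_i(f_x)\le i^{-2}\,\mathbb E[v_i\prod_{j<i}(1-v_j)]$. These expectations sum to at most one, so the Cauchy-Schwarz inequality gives $S\le\pi/\sqrt6<4/3$. $\square$

### 5.2 Comparing two ranking functions

A protocol is *top-down* if it judges the items of each instance in rank order. It may skip items and stop adaptively. This class includes full labeling and all rules for labeling prefixes. It also includes all rules that select a subset of an instance's items before seeing any of its labels.

**Theorem 4** (Separation from top-down protocols) *For every $n\ge2$ there is an ERR comparison with $n$ items, unit costs, and identically distributed binary labels under the model, with the following property. For all $\Lambda\ge n^4$, every top-down protocol that respects the budget has error at least $1/(256\sqrt\Lambda)$, whereas Algorithm 1 has error $O(\log^{3/2}n/\sqrt{n\Lambda})$.*

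*Proof* Consider a single query and an index update that removes the last of its $n$ items. Let each item be relevant with model probability $1/n$. After multiplication by $2n$, the ERR difference is

$$f=y_n\prod_{i<n}(1-y_i/2),$$

which has weight one.

One protocol judges item $n$ first, and the other items only if $y_n=1$. Under $P\in\mathcal P$, this determines $f$ at expected cost at most $5/2$, and $\mathbb E_P[f^2]\le3/(2n)$. Averaging over instances shows that $\varepsilon^*(\Lambda)=O(1/\sqrt{n\Lambda})$. Equation (4) with $N=n^4$ gives the upper bound.

For the lower bound, let $\xi_i$ be $y_i$ standardized to mean zero and variance one. Set $h=\xi_n\sum_{i<n}\xi_i$. Then $|h|\le n^2$, and

$$\mathbb E[h|\mathcal T]=\mathbb 1[n\in Q]\;\xi_n\sum_{i\in Q\setminus\{n\}}\xi_i.$$

For a top-down tree, $Q$ does not depend on $y_n$. The second moment of this expression is therefore at most $\mathbb E(\sum_{i\in Q\setminus\{n\}}\xi_i)^2=\mathbb E|Q\setminus\{n\}|$, and Eq. (5) holds with $\kappa=1$. Finally,

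$$|\mathbb E[fh]|=\tfrac12\big(1-\tfrac1n\big)^2\big(1-\tfrac1{2n}\big)^{n-2}\ge\tfrac1{16}.$$

Lemma 1 completes the proof. $\square$

To match the error of Algorithm 1, a top-down protocol thus needs a budget that is larger by a factor $\Omega(n/\log^3n)$. In particular, no bias-variance trade-off for prefixes is near-optimal in general.

## 6 Related work

Our setting extends that of Sawade et al. (2013), whose cost model and use of a pointwise relevance model we adopt. With one item per query, Algorithm 1 reduces to their square-root rule, applied to the residual of the model prediction.

Item selection has a long history in retrieval evaluation. Carterette et al. (2006) and Moffat et al. (2007) choose judgments adaptively to separate systems. Aslam et al. (2006) and Yilmaz et al. (2008) sample items to estimate AP and nDCG. Li and Kanoulas (2017) adapt the sampling distribution as judgments arrive. Schnabel et al. (2016) minimize the variance of importance sampling for linearly decomposable measures, and treat normalized measures through biased ratios of estimates. Active statistical inference (Zrnic and Candès 2024) combines model predictions with importance weighting, with one costly label per unit. These works do not bound the error relative to all adaptive protocols for interacting labels.

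Randomized truncation of a telescoping sum is a standard way to remove bias (Rhee and Glynn 2015), and is closely related to multilevel Monte Carlo (Giles 2008). These methods take the sequence of approximations as given. In our problem it has to be chosen, and the result is compared with protocols of any form.

The closest algorithmic precedent is due to Blanc et al. (2021). They query the coordinate of largest influence per unit cost in order to predict a Boolean function on one uniformly random input. For error rate $O(\epsilon)$, their cost is within a factor $\mathrm{Inf}(f)/\epsilon^2$ of the optimum for error rate $\epsilon$. Our selection rule is a randomized form of theirs. We estimate a mean over many inputs, and our factor depends only logarithmically on the precision.

Lemma 2 adapts the proof of Theorem 1.8 of Schramm and Steif (2010). Lemma 1 is Le Cam's two-point method (Tsybakov 2009), with information measured per unit cost. Ben-David and Blais (2020) use a similar ratio for Boolean query complexity. The step that connects these tools to the sampling rule is Lemma 3.

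## 7 Conclusions

We have considered the evaluation of ranking functions when every judgment can be chosen adaptively. Sampling by influence per unit cost, combined with random truncation, attains the minimax error up to a polylogarithmic factor and a small additive term (Theorems 1 and 2). It runs in polynomial time for the standard measures (Theorem 3), and it can save a nearly linear factor over all top-down protocols (Theorem 4). Theorems 1 and 2 are not specific to ranking. They also apply, for example, to the mean output of a tree ensemble whose input features are costly and modeled as independent.

The results are theoretical, and the constants have not been optimized. We do not know whether a polynomial-time procedure can avoid the logarithmic factors. The error guarantees concern label distributions near a product model, with costs that add over items. Models with dependent labels and a fixed cost for opening a query remain to be studied.

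## Appendix

*Proof of Lemma 1* Let $\delta=1/(4\sqrt{\kappa\Lambda})$ and $P(\mathbf y|x)=\theta(\mathbf y|x)(1+\delta h_x(\mathbf y))$. Then $P\in\mathcal P$, and

$$\Gamma=|R(P)-R_\theta|=\delta\,|\mathbb E[f_xh_x]|.$$

Take a protocol that respects the budget. Consider the transcript of its first $k$ steps, including its random seed. For instance $i$, let $a_i$ be the model average of $h_x$ over the labels that are still unjudged, so that $a_i=0$ for untouched instances. Given the seed, a transcript occurs exactly when the labels agree with the values it records. Its likelihood ratio is therefore $\prod_i(1+\delta a_i)$.

Fix the seed and the labels of all other instances. The first $k$ steps then act on instance $i$ as a labeling tree. Under $\theta$, this gives $\mathbb E[a_i]=0$, and by Eq. (5), $\mathbb E[a_i^2]$ is at most $\kappa$ times the expected cost spent on instance $i$. Since $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$, the Kullback-Leibler divergence between the transcript distributions is

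$$\sum_i\mathbb E[-\ln(1+\delta a_i)]\le\delta^2\kappa\Lambda=\tfrac1{16}.$$

By Pinsker's inequality, their total variation distance is below $1/4$ for every $k$.

Suppose that the error is below $\Gamma/4$. By Markov's inequality, the event $|\hat R-R_\theta|<\Gamma/2$ has probability above $3/4$ under $\theta$ and below $1/4$ under $P$. The protocol stops almost surely, so both bounds persist for large $k$ if we also require it to stop within $k$ steps. This contradicts the bound on total variation.

If the protocol judges in rank order, so do all the induced trees, which proves the last statement. $\square$

*Proof of Lemma 2* Let $k\ge1$. Given the final state of $\mathcal T$, the components $g_A$ with $|A|=k$ and $A\cap Q=\emptyset$ are unchanged. Every other component of $g^{(k)}$ depends on fewer than $k$ unjudged labels, and is therefore orthogonal to them. Hence

$$\mathrm{Var}[g^{(k)}|\mathcal T]\ge\sum_{|A|=k,\ A\cap Q=\emptyset}\|g_A\|^2.$$

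The law of total variance and a union bound give

$$\|\mathbb E[g^{(k)}|\mathcal T]\|^2\le\sum_{|A|=k}\Pr[A\cap Q\ne\emptyset]\,\|g_A\|^2\le\sum_z\Pr[z\in Q]\,I_z(g^{(k)}).$$

We have $\sum_{k\ge1}\alpha^{2k}=\alpha^2/(1-\alpha^2)\le d$ and $\sum_kI_z(g^{(k)})=I_z(g)$. The Cauchy-Schwarz inequality over $k$ now proves the first claim. The second follows from $k\alpha^{2k}\le\sum_{j=1}^k\alpha^{2j}\le d$. $\square$

*Proof of Lemma 3* Write $F_u=T_\alpha g_u-\bar g_u$. Given $\omega$ and $s_u$, this function has mean zero. This proves that $h_x$ is centered, and gives the formula for $\mathbb E[f_xh_x]$.

Fix $\omega$, $u$, and a tree $\mathcal T$. Given $s_u$, the tree $\mathcal T$ acts as a labeling tree on the remaining items. Jensen's inequality and Lemma 2, applied conditionally on $s_u$, yield

$$\|\mathbb E[F_u|\mathcal T]\|^2\le\|\mathbb E[F_u|s_u,\mathcal T]\|^2\le d\;\mathbb E_{\mathbf y}\sum_{z\in Q}I_z(g_u).$$

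We apply Jensen's inequality in $\omega$ and the Cauchy-Schwarz inequality in $u$. Because $Q$ depends only on $\mathbf y$,

$$\|\mathbb E[h_x|\mathcal T]\|^2\le d\Big(\int w^2\,d\mu\Big)\,\mathbb E_{\mathbf y}\sum_{z\in Q}\mathbb E_\omega\int I_z(g_u)\,d\mu(u).$$

By Eq. (6), the right-hand side is at most $\kappa\,\mathbb E[\lambda(\mathcal T)]$. $\square$

*Proof of Lemma 4* Fixing labels multiplies each product in Eq. (1) by a constant in $[0,1]$, so $f_s$ has weight at most $W$. The expression $\|g\|_*^2=\sum_k2^k\|g^{(k)}\|^2$ defines a norm. If $g=\prod_z\varphi_z(y_z)$, where $\varphi_z$ takes values in $[0,1]$ and has mean $a_z$, then

$$\|g\|_*^2=\prod_z\big(a_z^2+2\,\mathrm{Var}\,\varphi_z\big)\le\prod_z\big(a_z^2+2a_z(1-a_z)\big)\le1.$$

The triangle inequality gives $\|f_s\|_*\le W$. For the second claim, split $I(f_s)$ at order $K$, and use $k2^{-k}\le K2^{-K}$ for $k>K$. $\square$

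*Proof of Lemma 5* Let $\phi(\beta)=\mathbb E[F\cdot T_\beta\psi(F/b)]$ and $a=\phi(1)=\mathbb E[H_b(F)]$. For $\beta\in[0,1]$, we can write $\phi(\beta)=\mathbb E[F\psi(F'/b)]$, where $F'$ is the value of $F$ after resampling. The pair $(F,F')$ is exchangeable. Since $\psi$ is nondecreasing,

$$(|F|-|F'|)\big(\psi(|F|/b)-\psi(|F'|/b)\big)\ge0.$$

Taking expectations shows that $|\phi(\beta)|\le\mathbb E[|F|\,\psi(|F'|/b)]\le a$.

Let $\phi_K$ consist of the terms with $k\le K$ in $\phi(\beta)=\sum_k\beta^k\,\mathbb E[F^{(k)}\psi(F/b)]$. By Lemma 4 and the Cauchy-Schwarz inequality, $|\phi-\phi_K|\le\zeta=2^{-K/2}W$ on $[0,1]$.

Markov's polynomial inequality (Cheney 1966) states that a polynomial of degree at most $K$ that is bounded by $B$ in absolute value on $[0,1]$ has derivative bounded by $2K^2B$ there. With $B=a+\zeta$, it gives

$$\phi(\beta)\ge a-2\zeta-2K^2(1-\beta)(a+\zeta)\ge\frac a2-3\zeta.\qquad\square$$

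*Proof of Theorem 3* Weights add under sums and multiply under products, and scaling a measure down does not increase its weight. It suffices to bound the weight for a single ranking.

*Weight of DCG, ERR, and AP* By definition, DCG has weight at most $2^{y_{\max}}n$, and ERR has weight at most $\sum_{i\le n}1/i$. If $y_i=1$, then

$$\frac1{n_1}=\int_0^1\prod_{z\ne i}t^{y_z}\,dt.\tag{12}$$

Hence AP has weight at most $\sum_i\sum_{j\le i}1/i\le n$.

*Weight of nDCG* Let $n_g$ be the number of candidates with label at least $g$, and let $B(k)=\sum_{i=1}^k1/\log_2(1+i)$. The ideal DCG is $\sum_{g\ge1}2^{g-1}B(n_g)$.

We have $1/\ln(1+i)=\int_0^\infty(1+i)^{-a}\,da$, and $(1+i)^{-a}$ is the Laplace transform of a gamma distribution. Thus $1/\log_2(1+i)=\int e^{-iv}\,d\chi(v)$ for a positive measure $\chi$ on $(0,\infty)$, and

$$B(k)=\int(1-e^{-kv})\,\frac{d\chi(v)}{e^v-1}.$$

For $t>0$, let $-\ln\xi$ be the sum of the points of a Poisson process with intensity $t\,d\chi(v)/(e^v-1)$. The Laplace functional of this process gives $e^{-tB(k)}=\mathbb E[\xi^k]$, with $\xi\in[0,1]$. The same argument applies to $B(k+1)-1$, with $e^{-v}d\chi(v)$ in place of $d\chi(v)$. When $k$ counts the items whose labels reach a threshold, $\xi^k$ is a product of the form used in Eq. (1). These exponentials therefore have weight at most one.

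Suppose that $y_z\ge1$, and let $n_1'$ count the other items with a positive label. The reciprocal of the ideal DCG then equals

$$\int_0^\infty e^{-t}\,e^{-t(B(n_1'+1)-1)}\prod_{g\ge2}e^{-t2^{g-1}B(n_g)}\,dt,$$

which has weight at most one. The DCG term of $z$ vanishes if $y_z=0$. Multiplying by this term and summing over $z$ shows that nDCG has weight at most $2^{y_{\max}}n$.

For a cutoff $k$, partition the label vectors by the identities and labels of the first $k$ items in the ideal ordering, with ties broken in a fixed order. There are at most $(n|\mathcal Y|)^k$ cells, and each is a product set. On each cell the normalizer is constant, and is either zero or at least one. This gives weight $O(n^{k+1})$.

*Computation* If $f_s=\sum_jw_j\prod_z\varphi_{j,z}$, then $m(s)=\sum_jw_j\prod_z\mathbb E[\varphi_{j,z}]$, and

$$I_z(f_s)=\sum_{j,j'}w_jw_{j'}\,\mathrm{Cov}(\varphi_{j,z},\varphi_{j',z})\prod_{z'\ne z}\mathbb E[\varphi_{j,z'}\varphi_{j',z'}].$$

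DCG, ERR, and their differences have $O(n)$ terms. For AP, the integrand in Eq. (12) has degree below $n$, so an $n$-point quadrature rule is exact and gives $O(n^3)$ terms.

For nDCG and its differences, with or without cutoff, $f$ is a sum over items divided by a function of the label counts. Fix $z$, and let $X$ be the contribution of the other items to the numerator. Adding these items one at a time, dynamic programming computes $\mathbb E[X^e\,\mathbb 1[\text{their label counts equal }\mathbf n]\mid s]$ for $e=0,1,2$ and all of the at most $(n+1)^{|\mathcal Y|}$ count vectors $\mathbf n$. For each count vector and each value of $y_z$, the function $f$ is affine in $X$. These moments therefore determine $m(s)$ and $I_z(f_s)$. $\square$
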